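# The Averaging Threshold of the Power Proximal Point and Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power proximal point method regularizes with the $(p+1)$-st power of a possibly non-Euclidean norm. Oikonomidis, Bodard, Laude and Patrinos analyze it with and without averaging against the starting point. Their two variants are the cases $c=p+1$ and $c=0$ of a family in which the starting point has weight about $c/k$. We ask how much averaging the method needs, and answer this for maximal monotone operators and every $c\ge0$.

If $c>p$, the iterates converge in norm to the solution nearest to the starting point, in every uniformly convex and uniformly smooth Banach space, although the resolvent need not be nonexpansive. If $c=p$, they are bounded and the residual is $O(k^{-p})$, but they can fail to converge in dimension eight. If $c<p$, they can be unbounded in dimension six, and for $p>1$ this happens with the $\ell_{p+1}$-norm. In particular, Halpern's iteration with the classical weights $1/k$ can fail to converge for the metric resolvent of a finite-dimensional normed space. Above the threshold we also find the exact asymptotics of the residual, and hence of the last-iterate constraint violation of the averaged power augmented Lagrangian method.

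**AMS Subject Classification:** 47H05 · 47J25 · 65K05 · 90C25

## 1 Introduction

The *proximal point method* (PPM) finds a zero of a maximal monotone operator by solving a sequence of regularized problems [16]. Applied to a Lagrangian dual, it becomes the *augmented Lagrangian method* (ALM). Luque [12] introduced nonlinear versions of the PPM, and Nesterov [13] used the regularizer $\|\cdot\|_2^{p+1}$ to obtain fast global rates in convex minimization. Oikonomidis, Bodard, Laude and Patrinos [15] treat this *power* PPM and the associated ALM also for the $\ell_{p+1}$-norm. The regularizer is then separable, but the proximal mapping is no longer nonexpansive.

Their method has an optional averaging step, adapted from Doikov and Nesterov [4], which moves the proximal center towards the starting point. With this step, their $O(k^{-p})$ bound on the objective depends on the initial distance to a solution. Without it, the bound depends on the size of a level set. They report that the unaveraged variant is nevertheless faster in practice, and they do not establish convergence of the whole sequence of iterates for either variant. This raises the question of what averaging does to the iterates, and how much of it is needed. We study the question for monotone inclusions, where no objective is available to confine the iterates.

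In a Hilbert space with $p=1$, the averaged method is Halpern's iteration [5]. By Wittmann's theorem [20], it converges to the nearest solution for decreasing weights of order $c/k$ with any $c>0$. Residual bounds of order $1/k$ for Halpern's iteration are due to Sabach and Shtern [17] and Lieder [11]. Suh, Park and Ryu [18] show that in Hilbert spaces the *rate* deteriorates when $c<1$. Euclidean anchored methods of higher order are developed in [2, 6].

These analyses use nonexpansiveness or an inner product. For a general norm and $p=1$, the map being iterated is known as the *metric resolvent*; see the survey [19]. The established strongly convergent methods in Banach spaces either add a projection onto an intersection of half-spaces [14], or use a Bregman resolvent and average in the dual space [8]. For the unaveraged non-Euclidean method, Laude and Patrinos [10] prove that cluster points are solutions.

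Our contributions are the following.

- We find a Lyapunov function for the averaged method that needs neither nonexpansiveness nor an objective. For $c\ge p$ it gives last-iterate bounds whose constants do not depend on the norm or the dimension. For $c>p$ it gives strong convergence to the nearest solution, also with inexact steps.
- We show that both ranges are exact, already in finite dimensions. Boundedness fails for every $c<p$, and convergence fails at $c=p$. Neither failure occurs for the classical Hilbert space method.
- For the averaged power ALM with sufficiently accurate inner solves, we prove that the multipliers converge and that $k^p(Ax^k-b)$ has an explicit limit. The limit is nonzero unless the initial multiplier is optimal. Thus averaging attains its worst-case order on every nontrivial instance, which offers an explanation for the observation in [15].

Section 2 describes the method and states the main theorem. Section 3 proves the positive results, and Section 4 constructs the counterexamples. Section 5 treats the ALM and Section 6 concludes. Two technical proofs are given in the appendix.

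### Notation

Throughout, $X$ is a uniformly convex and uniformly smooth real Banach space, with dual $(X^*,\|\cdot\|_*)$. In finite dimensions this means that the norm is strictly convex and differentiable away from $0$. We fix $p\ge1$ and $q=1/p$, and set
$$\phi=\tfrac1{p+1}\|\cdot\|^{p+1},\qquad \phi^*=\tfrac1{q+1}\|\cdot\|_*^{q+1}.$$
The maps $\nabla\phi$ and $\nabla\phi^*$ are continuous, odd and mutually inverse. They are positively homogeneous of degrees $p$ and $q$, respectively. We have $\|\nabla\phi(z)\|_*=\|z\|^p$ and $\langle\nabla\phi(z),z\rangle=\|z\|^{p+1}$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Power proximal point method with averaging

### 2.1 Problem class and algorithm

Let $T:X\rightrightarrows X^*$ be maximal monotone. We seek a point of the closed convex set $Y^\star=T^{-1}(0)$. If $Y^\star\ne\emptyset$, we denote by $y^\star$ its unique point nearest to the starting point $y^0$, and put $R=\|y^\star-y^0\|$.

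Errors are measured by the enlargement $T^\varepsilon$. By definition, $v\in T^\varepsilon(y)$ if $\langle v-v',y-y'\rangle\ge-\varepsilon$ whenever $v'\in T(y')$. We have $T^0=T$, and $\partial_\varepsilon\psi\subseteq(\partial\psi)^\varepsilon$ for proper lsc convex $\psi$. By [1],
$$v\in T^\varepsilon(y),\ v'\in T^{\varepsilon'}(y')\quad\Longrightarrow\quad\langle v-v',y-y'\rangle\ge-(\sqrt\varepsilon+\sqrt{\varepsilon'})^2\ge-2(\varepsilon+\varepsilon').\tag{2.1}$$

**Algorithm 1.** Choose $y^0\in X$ and $\lambda>0$. Let $\alpha_1=1$ and $\alpha_k\in[0,1)$ for $k\ge2$. For $k=1,2,\dots$, choose $\varepsilon_k\ge0$ and find $(y^k,v^k)$ such that
$$v^k\in T^{\varepsilon_k}(y^k),\qquad y^k=(1-\alpha_k)y^{k-1}+\alpha_ky^0-\lambda\nabla\phi^*(v^k).\tag{2.2}$$

For $T=\partial\psi$ this is [15, Algorithm 1], up to a shift of indices. We call the method *exact* if all $\varepsilon_k$ vanish. An exact step exists by the surjectivity theorem for coercive maximal monotone operators, and is unique because $\nabla\phi$ is strictly monotone.

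Replacing $T$ by $\lambda^pT(\cdot+y^0)$ reduces (2.2) to the case $y^0=0$, $\lambda=1$. We use this normalization in the proofs of Sections 3 and 4.

### 2.2 The threshold

For an *averaging exponent* $c\ge0$, consider the weights
$$\alpha_1=1,\qquad \alpha_k=1-(1-1/k)^c\quad(k\ge2).\tag{2.3}$$
Then $k\alpha_k\to c$. The two variants in [15] are exactly $c=p+1$ and $c=0$.

**Theorem 2.1.** *Consider the exact method with the weights (2.3).*

1. *If $c>p$, then $y^k\to y^\star$ in norm for every $X$ and every $T$ with a zero.*
2. *If $c=p$, then for every $X$ and every $T$ with a zero the iterates are bounded and $\|v^k\|_*\le\big((p+1)R/(\lambda k)\big)^p$. However, there are a smooth strictly convex norm on $\mathbb R^8$ and an operator $T$ with a zero for which the iterates do not converge.*
3. *If $c<p$, there are a smooth strictly convex norm on $\mathbb R^6$ and an operator $T$ with a zero for which the iterates are unbounded. For $p>1$ one can take the $\ell_{p+1}$-norm.*

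This follows from Theorems 3.2, 3.3, 4.4 and 4.6.

## 3 Convergence analysis at and above the threshold

### 3.1 A lower model of the distance to the solutions

Assume that all $\alpha_k$ are positive, and define $z^k=-\alpha_k^{-1}\nabla\phi^*(v^k)$. The normalized iteration becomes
$$y^k=(1-\alpha_k)y^{k-1}+\alpha_kz^k,\qquad v^k=-\alpha_k^p\nabla\phi(z^k).\tag{3.1}$$
Let $\ell_k$ be the tangent of $\phi$ at $z^k$, and let $E_k$ be its value at the iterate:
$$\ell_k(y)=\phi(z^k)+\langle\nabla\phi(z^k),y-z^k\rangle,\qquad E_k=\ell_k(y^k).$$
Then $\ell_k\le\phi$, and for every $y\in X$,
$$\langle v^k,y^k-y\rangle=\alpha_k^p\big(\ell_k(y)-E_k\big),\tag{3.2}$$
$$\ell_k(y)\le\|z^k\|^p\Big(\|y\|-\frac{\|z^k\|}{1+q}\Big).\tag{3.3}$$
If $Y^\star\ne\emptyset$, then (3.2) gives
$$E_k\le\ell_k(y^\star)+\varepsilon_k\alpha_k^{-p}.\tag{3.4}$$
For the exact method, $E_k$ is therefore a lower bound on $\min_{Y^\star}\phi$.

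The next lemma describes how this bound evolves. As in the Hilbert space potential argument of Diakonikolas [3], only consecutive iterates are compared.

**Lemma 3.1.** *For $k\ge2$ put*
$$\beta_k=1-(1-\alpha_k)\Big(\frac{\alpha_{k-1}}{\alpha_k}\Big)^p,\qquad\delta_k=\frac{2(\varepsilon_k+\varepsilon_{k-1})}{\alpha_k^{p+1}}.$$
*Then*
$$E_k\ge(1-\beta_k)E_{k-1}+\beta_k\phi(z^k)-\delta_k.\tag{3.5}$$

*Proof.* By (3.1),
$$y^k-y^{k-1}=\alpha_k(z^k-y^{k-1})=\tfrac{\alpha_k}{1-\alpha_k}(z^k-y^k).$$
Pair the first expression with $v^{k-1}$ and the second with $v^k$. This gives
$$\langle v^k-v^{k-1},y^k-y^{k-1}\rangle=\alpha_k\alpha_{k-1}^p\big(\ell_{k-1}(z^k)-E_{k-1}\big)-\tfrac{\alpha_k^{p+1}}{1-\alpha_k}\big(\phi(z^k)-E_k\big).$$
Now use (2.1) and $\ell_{k-1}\le\phi$, and multiply by $(1-\alpha_k)/\alpha_k^{p+1}$. We obtain $\phi(z^k)-E_k\le(1-\beta_k)(\phi(z^k)-E_{k-1})+\delta_k$, which is (3.5). ∎

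### 3.2 Global last-iterate bounds

**Theorem 3.2.** *Consider the exact method with the weights (2.3) and $c\ge p$.*

1. *For all $y\in X$ and $k\ge1$, we have $\langle v^k,y^k-y\rangle\le\big(\frac c{\lambda k}\big)^p\phi(y-y^0)$.*
2. *If $Y^\star\ne\emptyset$, then for all $k\ge1$,*
$$\|y^k-y^0\|\le(1+q)R,\qquad\|v^k\|_*\le\Big(\frac{(1+q)cR}{\lambda k}\Big)^p.$$
3. *If $Y^\star=\emptyset$, then $\|y^k\|\to\infty$.*

*Proof.* Since $c\ge1$, the function $x\mapsto1-(1-x)^c$ is concave on $[0,1]$ and vanishes at $0$. Hence $k\alpha_k$ is nondecreasing and at most $c$. It follows that
$$0\le1-\beta_k\le(1-1/k)^{c-p}\le1.$$
As $y^1=z^1$, we have $E_1=\phi(z^1)\ge0$. Lemma 3.1 then gives $E_k\ge0$ for all $k$.

"1": Combine (3.2) with $E_k\ge0$ and $\ell_k\le\phi$.

"2": By (3.4) we have $\ell_k(y^\star)\ge0$, so (3.3) yields $\|z^k\|\le(1+q)R$. Both bounds now follow from (3.1).

"3": Taking $y=y^k$ in (3.3) gives $\|z^k\|\le(1+q)\|y^k\|$. Along a bounded subsequence of $\{y^k\}$ we would therefore have $v^k\to0$. By maximality, any weak cluster point of that subsequence would be a zero of $T$. ∎

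### 3.3 Strong convergence and exact asymptotics under inexactness

**Theorem 3.3.** *Let $Y^\star\ne\emptyset$. Suppose that*
$$0<\alpha_k\to0,\qquad \frac1{\alpha_k}-\frac1{\alpha_{k-1}}\to\kappa<\frac1p,\qquad\varepsilon_k=o(\alpha_k^{p+2}).$$
*Then, with convergence in norm,*
$$y^k\to y^\star,\qquad(\lambda/\alpha_k)^p\,v^k\to\nabla\phi(y^0-y^\star).$$
*The weights (2.3) satisfy the hypotheses for every $c>p$, with $\kappa=1/c$.*

*Proof.* The hypotheses imply $\kappa\ge0$, $\sum\alpha_k=\infty$ and $\alpha_{k-1}/\alpha_k=1+\kappa\alpha_k+o(\alpha_k)$. Therefore
$$\beta_k/\alpha_k\to\gamma:=1-p\kappa\in(0,1],\qquad\delta_k=o(\alpha_k).$$
For large $k$ we have $\delta_k\le\beta_k\le1$, so (3.5) gives $E_k\ge\min\{E_{k-1},-1\}$. Thus $E_k$ is bounded below. By (3.3) and (3.4), $\{z^k\}$ is bounded. Consequently $\{y^k\}$ and $\{E_k\}$ are bounded, and $v^k\to0$. Passing to the limit in the definition of $T^{\varepsilon_k}$ shows that every weak cluster point of $\{y^k\}$ lies in $Y^\star$.

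Define
$$e_k=\phi(y^\star)-E_k,\qquad \tilde e_k=\phi(y^k)-\phi(y^\star).$$
We have $\liminf e_k\ge0$ by (3.4), and $\liminf\tilde e_k\ge0$ by weak lower semicontinuity of $\phi$. Lemma 3.1 and convexity of $\phi$ give, respectively,
$$e_k-e_{k-1}\le-\gamma\alpha_k\big(\phi(z^k)-E_{k-1}\big)+o(\alpha_k),$$
$$\tilde e_k-\tilde e_{k-1}\le\alpha_k\big(\phi(z^k)-\phi(y^{k-1})\big).$$
In the combination $\Lambda_k=e_k+\gamma\tilde e_k$ the terms $\phi(z^k)$ cancel:
$$\Lambda_k-\Lambda_{k-1}\le-\gamma\alpha_k(e_{k-1}+\tilde e_{k-1})+o(\alpha_k)\le-\gamma\alpha_k\Lambda_{k-1}+o(\alpha_k).$$
The last step uses $\gamma\le1$ and $\liminf\tilde e_k\ge0$. For each $\eta>0$ we thus have $\Lambda_k-\eta\le(1-\gamma\alpha_k)(\Lambda_{k-1}-\eta)$ for large $k$. Since $\sum\alpha_k=\infty$, this gives $\limsup\Lambda_k\le0$. Hence $e_k\to0$ and $\tilde e_k\to0$.

In particular $\|y^k\|\to R$, so $y^\star$ is the only weak cluster point. Uniform convexity gives $y^k\to y^\star$ in norm. Finally, by (3.4),
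$$0\le\phi(y^\star)-\ell_k(y^\star)\le e_k+\varepsilon_k\alpha_k^{-p}\to0.$$
Since $\phi$ is uniformly convex on bounded sets, this forces $z^k\to y^\star$. The limit of $\alpha_k^{-p}v^k$ follows from (3.1). ∎

## 4 Divergence at and below the threshold

In this section the method is exact and the weights are given by (2.3).

### 4.1 From almost monotone sequences to operators

Both counterexamples start from a sequence that violates monotonicity only slightly. One additional coordinate, which increases to a finite limit, compensates for the violation.

Let $X_0$ be a finite-dimensional space with a smooth strictly convex norm, and let $D$ denote its map $\nabla\phi^*$. A *trajectory* is a sequence $(\zeta^k,u^k)$ in $X_0\times X_0^*$ with
$$\zeta^0=0,\qquad\zeta^k=(1-\alpha_k)\zeta^{k-1}-D(u^k).\tag{4.1}$$
A *budget* is a nonnegative, nonincreasing, summable sequence $h=(h_k)_{k\ge1}$. For $1\le j<k$ we write
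$$\mathcal M_{jk}=\langle u^j-u^k,\zeta^j-\zeta^k\rangle,\qquad H_{jk}=\sum_{n=j+1}^kh_n,\qquad\Sigma_{jk}(h)=(h_j-h_k)^pH_{jk}.$$

**Lemma 4.1.** *Suppose that a trajectory and a budget satisfy*
$$\mathcal M_{jk}+\Sigma_{jk}(h)+(\alpha_j^p-\alpha_k^p)H_{jk}\ge0\qquad(1\le j<k).\tag{4.2}$$
*Suppose also that all $u^k$ lie in a subspace $W$, and that along some subsequence $u^k\to0$ and $\langle w,\zeta^k\rangle\to0$ for all $w\in W$. Equip $X=\mathbb R\times X_0$ with the norm $(|\xi|^{p+1}+\|\zeta\|^{p+1})^{1/(p+1)}$. Then there is a maximal monotone operator on $X$ with a zero whose iterates from $y^0=0$ have $X_0$-components $\zeta^k$.*

*Proof.* There is a constant $C_0$ such that $\alpha_{k+1}\le C_0k(\alpha_k-\alpha_{k+1})$ for all $k\ge1$. This is trivial for $c=0$. For $c>0$ it holds because $\alpha_k\sim c/k$ and $0<\alpha_k-\alpha_{k+1}\sim c/k^2$. Define
$$\xi_0=1+C_0\sum_nh_n,\qquad\xi_k=\xi_{k-1}+h_k,\qquad d_k=h_k+\alpha_k\xi_{k-1}.$$
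For $k\ge1$ put $y^k=(\xi_k,\zeta^k)$ and $v^k=(-d_k^p,u^k)$. Since $\phi$ splits over the two factors and $\alpha_1=1$, these pairs satisfy the recursion in (2.2) with $y^0=0$.

Using $kh_k\le\sum_nh_n$, we find
$$\begin{aligned}d_k-d_{k+1}&=h_k-h_{k+1}+(\alpha_k-\alpha_{k+1})\xi_{k-1}-\alpha_{k+1}h_k\\&\ge(h_k-h_{k+1})+(\alpha_k-\alpha_{k+1}).\end{aligned}$$
Also $d_k\ge\alpha_k$. Convexity and superadditivity of $x\mapsto x^p$ give, for $j<k$,
$$d_j^p-d_k^p\ge(\alpha_j+h_j-h_k)^p-\alpha_k^p\ge(h_j-h_k)^p+\alpha_j^p-\alpha_k^p.$$
Hence, by (4.2),
$$\langle v^j-v^k,y^j-y^k\rangle=(d_j^p-d_k^p)H_{jk}+\mathcal M_{jk}\ge0.$$
Let $k\to\infty$ along the given subsequence. Since $d_k\to0$, we get $\langle v^j,y^j-\bar y\rangle\ge0$ with $\bar y=(\lim\xi_k,0)$. Thus the pairs $(y^k,v^k)$ together with $(\bar y,0)$ form a monotone set. Any maximal monotone extension of this set has the required properties, because exact steps are unique. ∎

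### 4.2 Unbounded iterates below the threshold

Let $X_0=\mathbb R^5$ with the $\ell_s$-norm, where $2<s<\infty$. We use a skew operator whose residual oscillates while the steps have a nonzero mean. Averaging damps the residual like $k^{-c}$, so the steps decay like $k^{-c/p}$. For $c<p$ their mean outweighs the pull of the starting point, which is of order $1/k$.

**Lemma 4.2.** *There are a skew-symmetric matrix $S\in\mathbb R^{5\times5}$ and a periodic solution $\bar u$ of $\dot u=-SD(u)$, with values in $W=\operatorname{ran}S$, such that $D(\bar u)$ has nonzero mean. Moreover, $\bar u$ is the only solution on $[0,\infty)$ with initial value $\bar u(0)$.*

The proof is in Appendix A.1. We record three consequences of $\ker S=W^\perp$.

**(a)** For $u\in W$ we have $|\langle u,\zeta\rangle|\le C\|u\|_*\|S\zeta\|_*$.

**(b)** The map $SD:W\to W$ is onto. Indeed, it is the gradient of the supercoercive convex function $\phi^*|_W$, followed by the isomorphism $S|_W$.

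**(c)** Given $\mu,\rho>0$, there is $\theta>1$ such that $\|x+\mu SD(x)\|_*\ge\theta\|x\|_*$ for all $x\in W$ with $\|x\|_*\le\rho$.

To prove (c), let $\hat x\in W$ be a unit vector. Since $\langle\hat x,D(\hat x)\rangle=1$, the vector $SD(\hat x)$ is nonzero. By skew-symmetry it is tangent to the unit sphere at $\hat x$. By strict convexity, $\|\hat x+rSD(\hat x)\|_*$ exceeds $1$ and is increasing for $r>0$. Now take $\hat x=x/\|x\|_*$ and $r=\mu\|x\|_*^{q-1}\ge\mu\rho^{q-1}$, and use compactness of the sphere.

By (c), implicit steps eventually extinguish any single oscillation. We therefore excite infinitely many, one after another. Call a triple $(\zeta,u,h)$, consisting of a trajectory and a budget, *admissible* if

- $u^k\in W$ for all $k$;
- $\|u^k\|_*+\|S\zeta^k\|_*$ tends to zero at least geometrically;
- $\mathcal M_{jk}+\Sigma_{jk}(h)\ge0$ for all $j<k$.

**Lemma 4.3.** *Let $c<p$, let $(\zeta,u,h)$ be admissible, and let $\varepsilon\in(0,1)$. For every sufficiently large $N$ there are a budget $h'$ with $\sum h'_k\le8\varepsilon$ and an admissible triple $(\tilde\zeta,\tilde u,h+h')$ such that $(\tilde\zeta^k,\tilde u^k)=(\zeta^k,u^k)$ for $k\le N$, and $\|\tilde\zeta^K\|\ge1/\varepsilon$ for some $K$.*

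*Proof.* We choose a small $\eta\in(0,1)$, then a large integer $L$, and then $N$. The constants $C$ may depend on the given triple, but not on $\eta$, $L$ or $N$.

*Construction.* By (b), there is $\hat u\in W$ with $-SD(\hat u)\int_1^2(r/2)^c\,dr=\bar u(0)$. Keep the trajectory up to index $N$, and continue (4.1) with
$$\tilde u^k=\begin{cases}(\eta/N)^p\,\hat u,&N<k\le2N,\\ \eta^{p-1}N^{-p}S\tilde\zeta^k,&k>2N.\end{cases}$$
The second line is an exact step for a skew linear operator, so it is well defined. Set
$$h'_k=\varepsilon k^{-2}+\tfrac\varepsilon N\big(\mathbf 1_{k\le N}+\mathbf 1_{k\le2N}+\mathbf 1_{k\le3N}\big).$$
This is a budget with sum at most $8\varepsilon$.

Write $x^k=S\zeta^k$ and $\tilde x^k=S\tilde\zeta^k$. For $N\le k\le2N$,
$$\tilde x^k=(N/k)^cx^N-\frac\eta N\sum_{n=N+1}^k(n/k)^c\,SD(\hat u).$$
In particular, $\tilde x^{2N}\to\eta\bar u(0)$ as $N\to\infty$. For $k>2N$,
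$$\tilde x^k+\eta^{1-q}N^{-1}SD(\tilde x^k)=(1-\alpha_k)\tilde x^{k-1}.$$
By (c), $\|\tilde x^k\|_*$ is nonincreasing from index $2N$ on and decays geometrically.

Put $m_{jk}=\min\{1,(k-j)/N\}$. For large $N$, geometric decay gives $\|u^k\|_*\le(\eta/N)^p$ and $\|x^k\|_*\le\eta/N$ for all $k\ge N$. The formulas above give $\|\tilde x^k\|_*\le C\eta$ and $\|\tilde x^k-\tilde x^{k-1}\|_*\le C\eta/N$ for $k>N$. Hence, for $N\le j<k$,
$$\|\tilde u^k\|_*\le C(\eta/N)^p,\qquad\|\tilde x^k-\tilde x^j\|_*\le C\eta\,m_{jk},\qquad\|\tilde x^k\|_*\le C\eta\,m_{Nk}.\tag{4.3}$$

*Admissibility.* Let $\tilde{\mathcal M}_{jk}$ denote the pairings of the new trajectory, and note that $\Sigma_{jk}(h+h')\ge\Sigma_{jk}(h)+\Sigma_{jk}(h')$. For $k\le N$ the pairing is unchanged. If $j$ and $k$ both lie in $(N,2N]$, or both in $(2N,\infty)$, then $\tilde{\mathcal M}_{jk}=0$. Two cases remain.

Let $N<j\le2N<k$. By (a) and (4.3),
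$$|\tilde{\mathcal M}_{jk}|\le C\eta^{p+1}N^{-p}m_{jk},\qquad\text{whereas}\qquad\Sigma_{jk}(h')\ge\varepsilon^{p+1}N^{-p}m_{jk}.$$

Let $j\le N<k$. Then
$$\tilde{\mathcal M}_{jk}-\mathcal M_{jk}=\langle u^j,\zeta^k-\tilde\zeta^k\rangle+\langle u^k-\tilde u^k,\zeta^j\rangle+\langle\tilde u^k,\tilde\zeta^k\rangle-\langle u^k,\zeta^k\rangle.$$
We have $\|u^j\|_*+\|x^j\|_*\le Cj^{-3p}$ and $(\eta/N)^p\le\eta\,m_{Nk}$. So (a) and (4.3) give
$$|\tilde{\mathcal M}_{jk}-\mathcal M_{jk}|\le C\eta\,(j^{-3p}+N^{-p})\,m_{Nk}.$$
On the other hand, $h'_j-h'_k\ge\frac\varepsilon2(j^{-3}+N^{-1})$, and therefore
$$\Sigma_{jk}(h')\ge2^{-p}\varepsilon^{p+1}(j^{-3p}+N^{-p})\,m_{Nk}.$$
A sufficiently small $\eta$, independent of $N$, settles both cases.

*Growth.* For $k\ge2N$ put
$$V^k=\eta^{-1}\Big(\frac k{2N}\Big)^c\tilde x^k,\qquad\Delta_k=\frac1N\Big(\frac k{2N}\Big)^{c(1-q)}.$$
Homogeneity of $D$ gives
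$$V^k-V^{k-1}=-\Delta_kSD(V^k)\quad(k>2N),\qquad L^c\tilde\zeta^{2LN}-\tilde\zeta^{2N}=-\eta\sum_{k=2N+1}^{2LN}\Delta_kD(V^k).$$
The first equation is the implicit Euler scheme for the differential equation of Lemma 4.2. Its iterates are bounded by (c), and $V^{2N}\to\bar u(0)$. For fixed $L$, the step sizes up to index $2LN$ tend to zero, and their sum tends to $\tau_L=2\int_1^Lr^{c(1-q)}dr$. By the Arzelà–Ascoli theorem and uniqueness of $\bar u$, the scheme converges uniformly to $\bar u$. Thus
$$L^c\tilde\zeta^{2LN}-\tilde\zeta^{2N}\to-\eta\int_0^{\tau_L}D(\bar u(\tau))\,d\tau\qquad(N\to\infty).$$
Moreover, $\|\tilde\zeta^{2N}\|\le\sum_k\|D(u^k)\|+C\eta\le C$. Since $D(\bar u)$ is periodic with nonzero mean,
$$\liminf_{N\to\infty}\|\tilde\zeta^{2LN}\|\ge C^{-1}\eta L^{1-cq}-C.$$
As $cq<1$, the right-hand side exceeds $1/\varepsilon$ for large $L$. ∎

**Theorem 4.4.** *Let $0\le c<p$ and $2<s<\infty$. On $\mathbb R\times\mathbb R^5$ with the norm $(|\xi|^{p+1}+\|\zeta\|_s^{p+1})^{1/(p+1)}$, there is a maximal monotone operator with a zero whose iterates are unbounded. For $p>1$ and $s=p+1$, this norm is the $\ell_{p+1}$-norm.*

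*Proof.* Start from the zero triple, and apply Lemma 4.3 successively with $\varepsilon=2^{-n}$, $n=1,2,\dots$. At stage $n$, choose $N_n$ larger than all earlier indices $N$ and $K$, and so large that $\|u^{N_n}\|_*+\|S\zeta^{N_n}\|_*\le2^{-n}$.

Each pair $(\zeta^k,u^k)$ changes only finitely often, so we obtain a limiting trajectory, and it is unbounded. The budgets increase to a budget with sum at most $8$. The inequalities $\mathcal M_{jk}+\Sigma_{jk}(h)\ge0$ pass to the limit. By (a), Lemma 4.1 applies with the subsequence $\{N_n\}$. ∎

### 4.3 Nonconvergence at the threshold

At $c=p$ the growth factor $L^{1-cq}$ disappears, and a different mechanism is needed. We construct a single oscillation that slows down forever without dying out.

Let $X_0=\mathbb C^3\times\mathbb R$, with the real inner product $\langle u,z\rangle=\frac13\operatorname{Re}\sum_{l=1}^4u_l\bar z_l$ and the associated norm $|\cdot|$. Define
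$$\|u\|_*=|u|+\nu\left(\frac{\operatorname{Im}(\bar u_1^4u_2^2)}{6|u|^5}+\frac{u_4\operatorname{Re}(u_1\bar u_2u_3)}{3|u|^3}\right).$$
This function is even, positively homogeneous, and smooth away from $0$. Fix $\nu>0$ so small that it is positive there and its square has a positive definite Hessian. It is then a smooth strictly convex norm, and we give $X_0$ the norm dual to it.

Consider the torus
$$U(\tau,\varphi)=\big(e^{\mathrm i\tau},e^{2\mathrm i\tau},e^{\mathrm i(\tau+\varphi)},0\big).$$
Both numerators above vanish on it. Hence $\|U\|_*=1$, and differentiation gives
$$Z(\tau,\varphi):=D(U)=\big((1-2\mathrm i\nu)e^{\mathrm i\tau},\,(1+\mathrm i\nu)e^{2\mathrm i\tau},\,e^{\mathrm i(\tau+\varphi)},\,\nu\cos\varphi\big).$$
Let $\Pi$ be the orthogonal projection onto $W=\mathbb C^3\times\{0\}$. Put $Y=(Z_1/\mathrm i,\,Z_2/(2\mathrm i),\,Z_3/\mathrm i,\,0)$, so that $\partial_\tau Y=\Pi Z$. For fixed $\varphi$ and $r=|e^{\mathrm i\tau'}-e^{\mathrm i\tau}|$, we compute
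$$-\langle U(\tau')-U(\tau),\,Y(\tau')-Y(\tau)\rangle=\tfrac13\Big(2\nu r^2-\tfrac\nu2r^2(4-r^2)\Big)=\tfrac\nu6r^4.\tag{4.4}$$
This positive margin is absent in the Euclidean case $\nu=0$. It is what allows the oscillation to slow down.

Set $\tau_k=3k^{1/3}$ and $\varphi_k=\log k$, and write $U^k,Z^k,Y^k$ for the values at $(\tau_k,\varphi_k)$. For $c=p$, the following is a trajectory:
$$u^k=-\alpha_k^pU^k,\qquad\zeta^k=k^{-p}\sum_{n=1}^k\big(n^p-(n-1)^p\big)Z^n.\tag{4.5}$$

**Lemma 4.5.** *The trajectory (4.5) satisfies*
$$\Pi\zeta^k=pk^{-1/3}Y^k+O(k^{-2/3}).\tag{4.6}$$
*Moreover, for $1\le j<k$ and $\delta=\min\{1,(k-j)/j\}$,*
$$\mathcal M_{jk}\ge-Cj^{-p-1/27}\delta^2.\tag{4.7}$$

The proof is in Appendix A.2.

**Theorem 4.6.** *For $c=p$, there are a smooth strictly convex norm on $\mathbb R^8$ and a maximal monotone operator with a zero whose iterates do not converge.*

*Proof.* Take the budget $h_k=Bk^{-28/27}$. With $\delta$ as in Lemma 4.5,
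$$\alpha_j^p-\alpha_k^p\ge C^{-1}j^{-p}\delta,\qquad H_{jk}\ge C^{-1}Bj^{-1/27}\delta.$$
For large $B$, (4.7) therefore implies (4.2). Also $u^k\in W$, $u^k\to0$ and $\Pi\zeta^k\to0$, so Lemma 4.1 applies. The last coordinate of $\zeta^k$ is
$$\nu k^{-p}\int_1^kpt^{p-1}\cos(\log t)\,dt+o(1)=\nu\operatorname{Re}\frac{p\,e^{\mathrm i\log k}}{p+\mathrm i}+o(1),$$
which has no limit. ∎

For $p=1$, the weights in this theorem are exactly $\alpha_k=1/k$.

## 5 The power augmented Lagrangian method with averaging

Consider the problem of minimizing a proper lsc convex function $f$ on $\mathbb R^n$ subject to $Ax=b$. Assume that $L(x,y)=f(x)+\langle Ax-b,y\rangle$ has a saddle point. Let $f^\star$ be the optimal value, and let $\psi=-\inf_xL(x,\cdot)$ be the negative dual function.

With the stopping rule of [15, Theorem 4.3], the averaged power ALM produces iterates satisfying
$$y^k=(1-\alpha_k)y^{k-1}+\alpha_ky^0+\lambda\nabla\phi^*(Ax^k-b),\qquad L(x^k,y^k)\le\inf L(\cdot,y^k)+\varepsilon_k.\tag{5.1}$$

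**Theorem 5.1.** *Let (5.1) hold with the weights (2.3), $c>p$ and $\varepsilon_k=o(k^{-p-2})$. Then $y^k$ converges to the Lagrange multiplier $y^\star$ nearest to $y^0$. With $g=(c/\lambda)^p\nabla\phi(y^\star-y^0)$,*
$$k^p(Ax^k-b)\to g,\qquad k^p\big(f(x^k)-f^\star\big)\to-\langle g,y^\star\rangle,\qquad k^p\big(\psi(y^k)-\psi(y^\star)\big)\to0.$$

*Proof.* Put $v^k=b-Ax^k$. For every $y$,
$$\psi(y)\ge-L(x^k,y)\ge\psi(y^k)+\langle v^k,y-y^k\rangle-\varepsilon_k.$$
Thus $v^k\in\partial_{\varepsilon_k}\psi(y^k)$, as in [15, Proposition 4.1]. Theorem 3.3 with $T=\partial\psi$ gives $y^k\to y^\star$ and $k^pv^k\to-g$.

The inequalities $f^\star\le L(x^k,y^\star)$ and $L(x^k,y^k)\le f^\star+\varepsilon_k$ read
$$\langle v^k,y^\star\rangle\le f(x^k)-f^\star\le\langle v^k,y^k\rangle+\varepsilon_k,$$
which gives the second limit. The third follows from $0\le\psi(y^k)-\psi(y^\star)\le\langle v^k,y^k-y^\star\rangle+\varepsilon_k$. ∎

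For comparison, [15, Theorems 4.3 and 4.4] give the primal rate $k^{-p}$ for ergodic iterates of the averaged method, and $k^{-p^2/(p+1)}$ for last iterates of the unaveraged one. Those results allow the looser tolerance $O(k^{-p-1})$.

If $y^0$ is not already a multiplier, Theorem 5.1 shows that
$$\|Ax^k-b\|_*\sim\Big(\frac{cR}{\lambda k}\Big)^p,$$
however well conditioned the problem is. The exact unaveraged method, in contrast, converges superlinearly under a growth condition [15, Theorem 3.6].

## 6 Conclusion

Over all the norms and maximal monotone operators considered here, the averaged power PPM is guaranteed to be bounded exactly when $c\ge p$, and to converge exactly when $c>p$. The choice $c=p+1$ of [15] therefore works well beyond convex minimization, and it selects the nearest solution. The price is a residual of exact order $k^{-p}$.

Two questions remain. Our counterexamples are not constructed as subdifferentials, so less averaging may suffice for minimization problems. Also, the example at $c=p$ uses a specially designed norm, and we do not know whether one exists for the $\ell_{p+1}$-norm with $p>1$.

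## A Missing proofs

### A.1 Proof of Lemma 4.2

Put $t=1/(s-1)\in(0,1)$ and $\sigma(a)=|a|^t\operatorname{sign}a$, applied componentwise. Then $D(u)=\|u\|_*^{q-t}\sigma(u)$. For skew $S$, solutions conserve $\|u\|_*$. After a constant rescaling of time, we may therefore replace $D$ by $\sigma$.

For parameters $\omega_1,\omega_2>0$ and $\mu,\nu\ge0$, define linear maps on $\mathbb R^2\times\mathbb R^2$ by
$$\Gamma(a,b)=\big(a_1,a_2,b_1,b_2,\mu(a_1+\nu a_2)\big),\qquad J(a,b)=(\omega_1b_1,\omega_2b_2,-\omega_1a_1,-\omega_2a_2).$$
Then $S=\Gamma J\Gamma^\top$ is skew, and $\operatorname{ran}S=\operatorname{ran}\Gamma$. Solutions that start in this range remain in it. For $u=\Gamma(a,b)$, the equation $\dot u=-S\sigma(u)$ becomes
$$\dot a_l=-\omega_l\sigma(b_l),\qquad\dot b_l=\omega_l\big(\sigma(a_l)+\mu^{1+t}\nu^{l-1}\sigma(a_1+\nu a_2)\big),\qquad l=1,2.\tag{A.1}$$
We use the initial value $a=(1,1)$, $b=(0,0)$. Global solutions exist by Peano's theorem and conservation of the norm.

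*Uniqueness.* Call a solution *transversal* if $a_1,a_2,b_1,b_2$ and $a_1+\nu a_2$ have only simple zeros. For real $x$ and $x'\ne0$,
$$|\sigma(x)-\sigma(x')|\le2|x'|^{t-1}|x-x'|.\tag{A.2}$$
Along a transversal solution, the five factors $|x'|^{t-1}$ are locally integrable. Gronwall's inequality then shows that the solution is unique.

Suppose that a solution is transversal on a compact interval. By Arzelà–Ascoli and uniqueness, all solutions for nearby parameters are uniformly close to it. By (A.1) they are also $C^1$-close. Hence they are transversal and unique, and they depend continuously on the parameters.

*The uncoupled system.* Let $(F,G)$ solve $\dot F=-\sigma(G)$, $\dot G=\sigma(F)$ with initial value $(1,0)$. It runs around the curve $|F|^{1+t}+|G|^{1+t}=1$ with some period $2P$, and the zeros of $F$ and $G$ are simple. By symmetry, $F$ is even, decreases strictly on $[0,P]$, and satisfies $F(P-\tau)=-F(\tau)$. For $\mu=0$, the solution of (A.1) is $a_l=F(\omega_l\tau)$, $b_l=G(\omega_l\tau)$.

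Consider
$$I(\nu)=\int_0^P\sigma\big(F(\tau)+\nu F(2\tau)\big)\,d\tau.$$
We have $I(0)=0$. By (A.2), dominated convergence and the symmetries of $F$,
$$I'(0)=2t\int_0^{P/4}\big(F(\tau)^{t-1}-F(P/2-\tau)^{t-1}\big)F(2\tau)\,d\tau<0.$$
Fix $\nu>0$ so small that $I(\nu)\ne0$ and the solution for $\mu=0$, $\omega=(1,2)$ is transversal on $[0,P]$.

*Closing the orbit.* Take a small square of parameters $\omega$ centered at $(1,2)$. For $\mu=0$, the value $b_l(P)=G(\omega_lP)$ has strictly opposite signs on the two sides of the square on which $\omega_l$ is constant. This persists for small $\mu>0$. The Poincaré–Miranda theorem [9] states that a continuous map from a square to $\mathbb R^2$ with these sign conditions has a zero. So $b(P)=0$ for some $\omega$ in the square.

System (A.1) is invariant under $(\tau,a,b)\mapsto(-\tau,a,-b)$. Since $b(0)=b(P)=0$, reflection extends the solution to a transversal solution of period $2P$. This is the standard construction of symmetric periodic orbits of reversible systems; see [7]. The integral of the fifth component of $\sigma(\bar u)$ over one period is
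$$2\mu^t\int_0^P\sigma(a_1+\nu a_2)\,d\tau.$$
If the square and $\mu$ are small enough, the last integral is close to $I(\nu)$, and hence nonzero. ∎

### A.2 Proof of Lemma 4.5

Let $\vartheta(t)$ be one of the three phases $3t^{1/3}$, $6t^{1/3}$ and $3t^{1/3}+\log t$. Each has derivative of exact order $t^{-2/3}$. Comparing the sum with an integral, and then integrating by parts twice, we get
$$\begin{aligned}\sum_{n=1}^k\big(n^p-(n-1)^p\big)e^{\mathrm i\vartheta(n)}&=\int_1^kpt^{p-1}e^{\mathrm i\vartheta(t)}dt+O(k^{p-2/3})\\&=\frac{pk^{p-1}}{\mathrm i\vartheta'(k)}e^{\mathrm i\vartheta(k)}+O(k^{p-2/3}).\end{aligned}$$
This proves (4.6). Since all $u^k$ lie in $W$, the pairing $\mathcal M_{jk}$ depends on $\zeta$ only through $\Pi\zeta$. We prove (4.7) in three ranges.

*Case 1: $k>2j$.* Here $\delta=1$, and (4.6) gives $|\mathcal M_{jk}|\le Cj^{-p-1/3}$.

*Case 2: $k\le2j$ and $\delta\ge j^{-10/27}$.* Put $\bar\delta=\delta+j^{-1/3}\le2$. Since $\varphi_k-\varphi_j\le\delta$ and $\alpha_k/\alpha_j=1+O(\delta)$,
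$$u^k-u^j=-\alpha_j^p\big[U(\tau_k,\varphi_j)-U(\tau_j,\varphi_j)+O(\delta)\big],$$
$$\Pi(\zeta^k-\zeta^j)=pj^{-1/3}\big[Y(\tau_k,\varphi_j)-Y(\tau_j,\varphi_j)+O(\bar\delta)\big].$$
With $r=|e^{\mathrm i\tau_k}-e^{\mathrm i\tau_j}|$, identity (4.4) and Young's inequality give
$$\mathcal M_{jk}\ge p\alpha_j^pj^{-1/3}\big[\tfrac\nu6r^4-C(r\bar\delta+\bar\delta^2)\big]\ge-Cj^{-p-1/3}\bar\delta^{4/3}.$$
The ratio $\bar\delta^{4/3}/\delta^2$ decreases in $\delta$, and at $\delta=j^{-10/27}$ it is at most $Cj^{8/27}$. This gives (4.7).

*Case 3: $\delta<j^{-10/27}$.* Put $\eta=j^{-1/27}$. For $m,n\in(j,k]$ we have
$$|\tau_n-\tau_m|\le j^{1/3}\delta\le\eta\le1,\qquad|\varphi_n-\varphi_m|\le\delta.$$
Taylor expansion gives
$$u^n-u^{n-1}=-\frac{\alpha_n^p}n\big[n^{1/3}\partial_\tau U^n+\partial_\varphi U^n-pU^n+O(j^{-1/3})\big].$$
From (4.1) and (4.6),
$$\Pi(\zeta^m-\zeta^{m-1})=\frac{\alpha_m}{1-\alpha_m}\big[\Pi Z^m-pm^{-1/3}Y^m+O(j^{-2/3})\big].$$
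The inner product of the two brackets is
$$n^{1/3}\langle\partial_\tau U^n,Z^m\rangle-p(n/m)^{1/3}\langle\partial_\tau U^n,Y^m\rangle+\langle\partial_\varphi U^n,Z^m\rangle-p\langle U^n,Z^m\rangle+O(j^{-1/3}).$$
At equal arguments we have $\langle\partial_\tau U,Y\rangle=-1$, $\langle\partial_\varphi U,Z\rangle=0$ and $\langle U,Z\rangle=1$. The second, third and fourth terms therefore sum to $O(\eta)$.

For the first term, define
$$Q(\Delta)=\langle U(\tau+\Delta,\varphi),Z(\tau,\varphi)\rangle=\tfrac13\big(2\cos\Delta+\cos2\Delta-2\nu\sin\Delta+\nu\sin2\Delta\big).$$
Then $\langle\partial_\tau U^n,Z^m\rangle=Q'(\tau_n-\tau_m)+O(\delta)$. Since $\delta\ge1/j$, the product of the two prefactors is $-p^{p+1}j^{-p-2}(1+O(\delta))$. Using $j^{1/3}\delta\le\eta$ once more, we conclude that
$$\langle u^n-u^{n-1},\zeta^m-\zeta^{m-1}\rangle=-p^{p+1}j^{-p-2}\big[j^{1/3}Q'(\tau_n-\tau_m)+O(\eta)\big].$$
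The sum of the left-hand side over all $m,n\in(j,k]$ is $\mathcal M_{jk}$. On the right, pair $(m,n)$ with $(n,m)$ and note that
$$Q'(\Delta)+Q'(-\Delta)=\tfrac{4\nu}3(\cos2\Delta-\cos\Delta)\le0\qquad(|\Delta|\le1).$$
Hence $\mathcal M_{jk}\ge-Cj^{-p-2}(k-j)^2\eta$, which is (4.7). ∎
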